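# EXPONENTIAL LOWER AND UPPER BOUNDS FOR THE ESTIMATION OF ROTATION BETWEEN NOISY IMAGES FROM FOURIER MODULI

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fourier–Mellin registration reads the rotation between two images from the moduli of their Fourier transforms. Bigot, Gamboa and Vimond obtained an error of the order of the noise level $\epsilon$, under asymmetry assumptions on the power spectrum of the template. We determine what remains true when only the template itself is assumed to be asymmetric.

Let the template be real, supported in the unit disc, in the unit Sobolev ball of order $s>0$, and at $L^2$ distance at least $\eta$ from every translate of a radial image. Put $N=\eta^{-3/(2\min(s,3))}$, with $\eta$ small. We prove that its power spectrum has at most $CN$ rotational symmetries and a nonconstant angular harmonic of size at least $e^{-CN}$. A smooth nonnegative example shows that both bounds are sharp up to the value of $C$.

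For two images in white noise, on a window more than twice as wide as the object, the minimax length of a confidence set for the rotation computed from the moduli of the Fourier coefficients lies between $c\min(1,\epsilon e^{cN})$ and $\epsilon e^{CN}$. When the phases are kept, it is at most $C\epsilon\eta^{-1-3/s}$.

*Key words and phrases:* Image registration, Fourier–Mellin transform, White noise model, Minimax lower bound, Phase retrieval, Logarithmic stability.

*AMS subject classifications:* Primary 62C20; secondary 62H35, 42B10.

## 1 Introduction

The power spectrum of an image does not change when the image is translated, and it turns when the image is rotated. A standard registration method therefore estimates rotation and scaling from the power spectra, and deals with the translation afterwards (see Reddy & Chatterji [13], and Yamashita *et al.* [15] for a recent version).

Bigot, Gamboa & Vimond [4] analysed such a procedure in the white noise model with an unknown template. Their estimator is consistent when the power spectrum has no rotational symmetry other than the half turn. Under further conditions its error is of order $\epsilon$. They also observe that finitely many Fourier–Mellin coefficients suffice. These asymmetry hypotheses concern the power spectrum and not the image. They leave open whether an asymmetric image can have an almost radial spectrum, how many coefficients are needed, and how large the constant in front of $\epsilon$ can be. Information bounds for the complete data, such as those of Aguerrebere *et al.* [1] and Bigot, Loubes & Vimond [5], do not address these questions.

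The closest results come from phase retrieval. Lawton [9] proved uniqueness theorems for radial functions. The qualitative fact that a real, compactly supported planar image with a radial spectrum is a translate of a radial image goes back to his work. Reflecting some factors of a convolution is the classical way to produce distinct images with the same spectrum (Rosenblatt [14]). Instability is known in several forms. Barnett *et al.* [3] show that discrete Fourier phase retrieval with a support constraint typically has no Lipschitz inverse. Exponential ill-conditioning is known for other phaseless measurements (Cahill *et al.* [6], Alaifari & Grohs [2]). We know of no earlier quantitative form of Lawton's theorem.

In this paper we prove such a form, with the optimal exponent

$$\gamma=\tfrac23\min(s,3).$$

Consider a real image supported in the unit disc and lying in the unit Sobolev ball of order $s$. If its spectrum is radial up to $e^{-n}$, or has $n$-fold symmetry, then the image is within $Cn^{-\gamma}$ of a translate of a radial image. One family of examples shows that both statements are sharp.

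We then derive the statistical consequence. In the worst case, the moduli of the Fourier coefficients are informative about the rotation only when the asymmetry of the template exceeds the order $(\log 1/\epsilon)^{-\gamma}$. At that level of asymmetry, the complete data still give confidence sets of length $\epsilon$, up to logarithmic factors.

The exponent has a simple explanation. The Fourier phase of a real image is odd, and its linear part is a translation, so the first term that matters is cubic. A phase of size $|\omega|^3/n^2$ displaces all frequencies below $n$ by a bounded distance, and is thus compatible with a bounded support. It becomes of order one at frequency $n^{2/3}$, where the image may still have amplitude $n^{-2s/3}$.

Section 2 describes the model. Section 3 contains the stability theorem and the example, and Section 4 the statistical bounds. Section 5 lists some open questions. The proofs are gathered in an appendix.

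## 2 A model for the registration of two images

### 2.1 Model assumptions

We use the model of [4] with two images. Let $\mathcal D$ be the square of side $d$ centred at the origin, and let $A_\theta$ be the rotation of angle $-\theta$. We observe

$$dY_j(x)=f_j(x)\,dx+\epsilon\,dW_j(x),\qquad x\in\mathcal D,\quad j=1,2, \tag{2.1}$$

where $f_1=f$ and $f_2(x)=f(A_\theta(x-b)/a)$. The $W_j$ are independent Brownian sheets and $0<\epsilon\le1$.

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^2,dx)$ and $\hat f(\omega)=\frac1{2\pi}\int f(x)e^{-i\omega\cdot x}dx$. The transforms $\hat Y_j$ and $\hat W_j$ are defined likewise, by integration over $\mathcal D$. Our assumptions are the following.

**A1** The template belongs to the set $\mathcal H_s$ of real functions supported in the closed unit disc such that $\int(1+|\omega|^2)^s|\hat f(\omega)|^2d\omega\le1$. Here $s>0$ is fixed.

**A2** The parameters satisfy $a\in[a_{\min},a_{\max}]$, $b\in[-b_{\max},b_{\max}]^2$ and $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, where $0<a_{\min}\le1\le a_{\max}$.

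**A3** The window satisfies $d>2(a_{\max}+b_{\max})$ and $d>4a_{\max}$.

The first inequality in A3 keeps the objects inside the window. The second is the usual double oversampling condition, and it is used only for the upper bound in (4.1). The positive constants $c,C,\eta_0,n_0$ depend only on $s$ and on the constants in A2 and A3. They may change from line to line.

### 2.2 Identifiability of the rotation

No method can detect the rotation of an image that is radial about some point. We therefore define the *asymmetry* of $f$ by

$$\Delta(f)=\inf\{\|f-g(\cdot-b)\| : b\in\mathbb R^2,\ g\in L^2(\mathbb R^2)\text{ real and radial}\}.$$

Note that $\Delta(f)\le\|f\|$. We set

$$\mathcal H_s(\eta)=\{f\in\mathcal H_s:\Delta(f)\ge\eta\},\qquad N=N(\eta)=\eta^{-1/\gamma}.$$

This class contains images with finitely many symmetries, for which $\theta$ is determined only up to a finite set. Moreover, a power spectrum never distinguishes $\theta$ from $\theta+\pi$. In order not to penalise these ambiguities, we shall measure accuracy by the Lebesgue measure of a confidence set, which need not be an interval.

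## 3 Rotational symmetries of the power spectrum

Let $P=|\hat f|^2$ and $e_\vartheta=(\cos\vartheta,\sin\vartheta)$. We denote by $\partial_\vartheta$ the derivative in the polar angle. The angular harmonics of $P$ are

$$P_k(r)=\int_0^{2\pi}P(re_\vartheta)e^{-ik\vartheta}\frac{d\vartheta}{2\pi}.$$

The Fourier–Mellin coefficients used in [4] are $\int_0^\infty P_k(r)r^{\sigma-iv}dr/r$. Only those with $k\neq0$ depend on the orientation of the image.

### 3.1 A stability theorem

**Theorem 3.1** *Let $f\in\mathcal H_s$ and let $n\ge1$ be an integer. Assume that*

$$|P_k(r)|\le e^{-n}\qquad\text{for all }1\le k\le n\text{ and }0\le r\le n. \tag{3.1}$$

*Then $\Delta(f)\le Cn^{-\gamma}$.*

Condition (3.1) holds if $P$ is uniformly within $e^{-n}$ of a radial function. It also holds if more than $n$ rotations preserve $P$. No positivity of $f$ and no lower bound on $|\hat f|$ is assumed.

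The proof bounds the coefficients of $\log\hat f$ in a zero-free region. The same device is used for characteristic functions by Michelen & Sahasrabudhe [11] and Eremenko & Fryntov [7]. The additional difficulty here is that $\hat f$ may be tiny on whole annuli. One has to show that the frequency bands separated by these annuli nevertheless share the same centre.

### 3.2 An extremal image

**Theorem 3.2** *For each integer $n\ge n_0$ there is a nonnegative $C^\infty$ function $f^{[n]}$, supported in $\{|x|\le3/4\}$, such that $2f^{[n]}\in\mathcal H_s$ and the following hold.*

*(i) The rotation of angle $\pi/n$ preserves $|\hat f^{[n]}|$.*

*(ii) There is a real function $\Psi$, with $i\Psi$ the Fourier transform of a real distribution supported in $\{|x|\le1/10\}$, such that*

$$|\partial_\vartheta\hat f^{[n]}-i\Psi\hat f^{[n]}|(\omega)\le e^{-cn}(1+|\omega|)^{-2}. \tag{3.2}$$

*In particular, for all $\theta$ and $\omega$,*

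$$\Big||\hat f^{[n]}(A_\theta\omega)|-|\hat f^{[n]}(\omega)|\Big|\le|\theta|\,e^{-cn}(1+|\omega|)^{-2}. \tag{3.3}$$

*(iii) $\Delta(f^{[n]})\ge cn^{-\gamma}$.*

*(iv) $\int f^{[n]}\ge c$, $\int xf^{[n]}(x)\,dx=0$ and $\big|\int|x|^2xf^{[n]}(x)\,dx\big|\ge cn^{-2}$.*

The example is obtained from radial images by applying a slightly skewed one-dimensional filter in each of $n$ equally spaced directions of a half plane.

By (iv), it has no rotational symmetry, and it is easy to register by other means. Indeed, the third-order vector moment in (iv), taken about the centroid, turns with the image. Since the mass is bounded below, this vector is a locally Lipschitz function of the moments of order at most three. It can therefore be estimated with error $O_{\mathbb P}(\epsilon)$, which gives $\theta$ with error $O_{\mathbb P}(n^2\epsilon)$ without knowledge of the template.

Applying the two theorems with $n$ a large, respectively small, multiple of $N$ gives the following statement.

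**Corollary 3.3** *Let $\eta\le\eta_0$.*

*(a) For every $f\in\mathcal H_s(\eta)$ there are $1\le k\le CN$ and $r\le CN$ with $|P_k(r)|\ge e^{-CN}$. In particular, at most $CN$ rotations preserve $P$.*

*(b) For some $f\in\mathcal H_s(\eta)$ without rotational symmetry, at least $cN$ rotations preserve $P$, the harmonics $P_k$ vanish for $0<|k|<cN$, and $|P_k|\le e^{-cN}$ for all $k\ne0$.*

Thus the hypothesis of [4, Theorem 4.2] that the angular derivative of the spectrum is not identically zero holds for every asymmetric template. On the other hand, the identifiability condition of [4, Definition 4.1] cannot be replaced by the absence of symmetries of the image. Finally, an angular cut-off of order $N$ is necessary and sufficient for the retained harmonics to depend on $\theta$ for every template of the class.

## 4 Limits of two-step procedures

### 4.1 A minimax bound for the moduli of the Fourier coefficients

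Let $\Lambda=(2\pi/d)\mathbb Z^2$. We call *modulus data* the family

$$\{|\hat Y_j(\omega)| : \omega\in\Lambda,\ j=1,2\}.$$

It is the white noise counterpart of the magnitudes of the discrete Fourier transforms, which are the input of the method of [13].

A *confidence set* is a jointly measurable random set $\hat S\subset\mathbb T$ such that $\mathbb P(\theta\in\hat S)\ge0.9$ for all $f\in\mathcal H_s(\eta)$ and all parameters in A2. It may depend on $s$, $\eta$ and $\epsilon$. Define

$$L_{\rm full}(\epsilon,\eta)=\inf_{\hat S}\ \sup_{f,a,b,\theta}\mathbb E|\hat S|,$$

where $|\hat S|$ is the Lebesgue measure of $\hat S$. Let $L_{\rm mod}(\epsilon,\eta)$ be the same quantity when $\hat S$ may use only the modulus data.

**Theorem 4.1** *Assume A1–A3. For all $0<\epsilon\le1$ and $0<\eta\le\eta_0$,*

$$c\min(1,\epsilon e^{cN})\le L_{\rm mod}(\epsilon,\eta)\le\epsilon e^{CN}, \tag{4.1}$$

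*whereas*

$$L_{\rm full}(\epsilon,\eta)\le C\epsilon\,\eta^{-1-3/s}. \tag{4.2}$$

*The lower bound holds even if the template is known, smooth and nonnegative, and if it is known that $a=1$ and $b=0$.*

Take $\eta=u(\log1/\epsilon)^{-\gamma}$ with $u$ fixed, and let $\epsilon\to0$. If $u$ is large, then $L_{\rm mod}\le\sqrt\epsilon$. If $u$ is small, inequality (A.8) below gives $L_{\rm mod}\ge0.9\cdot2\pi-o(1)$, which is the length of an arc drawn without looking at the data. In both cases $L_{\rm full}$ is at most $\epsilon$ times a power of $\log(1/\epsilon)$. Since the template is known in the lower bound, observing further images with their own parameters would not help.

### 4.2 A variance bound for the continuous periodogram

The criterion of [4] uses $|\hat Y_j|^2$ at a continuum of frequencies. We do not claim the lower bound in (4.1) for arbitrary functions of these data. Indeed, oversampled moduli generically determine a two-dimensional array up to trivial ambiguities (Hayes [8]), so such a function could first reconstruct the phases. The exponential loss does persist for estimators that are linear in the periodograms to first order.

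**Definition 4.1** *Fix a smooth $f\in\mathcal H_s$, and let $a=1$ and $b=0$. We call $\hat\theta_\epsilon$ a regular periodogram estimator at $f$ if two conditions hold as $\epsilon\to0$. First, there are finite signed measures $\mu_1,\mu_2$ on $\mathbb R^2$, possibly depending on $f$, such that under $\theta=0$*

$$\hat\theta_\epsilon=\sum_{j=1}^2\int(|\hat Y_j|^2-P)\,d\mu_j+o_{\mathbb P}(\epsilon). \tag{4.3}$$

*Second, $\epsilon^{-1}(\hat\theta_\epsilon-\theta)$ has the same limit law under $\theta=0$ and under $\theta=\epsilon$.*

Expansions of the type (4.3) arise from the usual linearisation of an M-estimator whose criterion is a smooth function of the periodograms, as in the appendix of [4]. A change of the exponent $\sigma$ or of the frequency weights only changes the measures $\mu_j$.

**Theorem 4.2** *Assume A1–A3 and let $\eta\le\eta_0$. There is a smooth nonnegative $f\in\mathcal H_s(\eta)$ with $P_2\not\equiv0$ at which every regular periodogram estimator satisfies*

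$$\epsilon^{-1}\hat\theta_\epsilon\to\mathcal N(0,V)\ \text{ in law under }\theta=0,\qquad\text{with } V\ge e^{cN}.$$

Since $P_2\not\equiv0$, this template is not rotation invariant in the sense of [4, Definition 4.1].

## 5 Perspectives

The constants in the two exponents of (4.1) do not match, and we have not tried to optimise the power of $\eta$ in (4.2). Our bounds describe the worst case over a Sobolev ball. It would be useful to know whether the loss remains exponential for binary shapes of bounded perimeter. In three dimensions, the corresponding question is to bound the distance to the axially symmetric images, which seems to require a version of our argument with two radial variables.

## Appendix

### Proof of Theorem 3.1

Since $\Delta(f)\le1$, we may assume that $n$ is large. Put $M=n/40$. We use Cartan's minimum modulus estimate in the following form (Levin [10, Chapter I, Theorem 11]).

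**Lemma A.1** *Let $g$ be holomorphic on $\{|\tau|\le2e\rho\}$ with $g(0)=1$, and let $0<\kappa\le1$. Outside a family of discs whose radii sum to at most $4\kappa\rho$, every $\tau$ with $|\tau|\le\rho$ satisfies*

$$\log|g(\tau)|\ge-\Big(2+\log\frac{3e}{2\kappa}\Big)\log\max_{|\tau'|\le2e\rho}|g(\tau')|.$$

**Extension to complex frequencies.** For $\omega\in\mathbb C^2$ put $z=\omega_1+i\omega_2$ and $w=\omega_1-i\omega_2$. Real frequencies correspond to $w=\bar z$. Identifying $x$ with $x_1+ix_2$, the transform $\hat f$ becomes the entire function

$$F(z,w)=\frac1{2\pi}\int f(x)e^{-i(z\bar x+wx)/2}dx,\qquad|F(z,w)|\le e^{(|z|+|w|)/2}.$$

As $f$ is real, $P$ extends as $P(z,w)=F(z,w)F(-z,-w)$. The average of $P(e^{i\vartheta}z,e^{-i\vartheta}w)$ over $\vartheta$ retains only the monomials $(zw)^l$. It therefore equals $p(zw)$ for an entire function $p$. We have $p(r^2)=P_0(r)$ for real $r\geq 0$, and

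$$|p(r^2)|\le e^{2|\operatorname{Im}r|}\qquad(r\in\mathbb C). \tag{A.1}$$

Let $E=P-p(zw)$, so that $|E|\le2e^{|z|+|w|}$. Shifting $\vartheta$ by $\pm i$ in the integral defining $P_k$ gives $|P_k(r)|\le e^{-|k|+r(e+1/e)}$. Together with (3.1), this yields, for real $|\omega|\le n/10=4M$,

$$|E(\omega)|\le2ne^{-n}+2e^{-2n/3}\le e^{-20M}.$$

Now let $|z|,|w|\le M$, and write $\omega=\xi+i\zeta$ with $\xi,\zeta\in\mathbb R^2$. Then $|\xi|,|\zeta|\le M$. Consider $\lambda\mapsto E(\xi+\lambda\zeta)$ on the upper half disc of radius 3. It is bounded by $e^{-20M}$ on the diameter and by $2e^{8M}$ on the arc. The harmonic measure of the diameter at $\lambda=i$ is $1-\frac4\pi\arctan\frac13>\frac12$. The two-constants theorem gives

$$|P(z,w)-p(zw)|\le e^{-5M}\qquad(|z|,|w|\le M). \tag{A.2}$$

**The phase on a circle.** Let

$$U=\{t\in\mathbb C:|t|<M^2/2,\ |p(t)|>e^{-M}\}.$$

Fix $t\in U\setminus\{0\}$ and put $F_t(z)=F(z,t/z)$ on the annulus $|t|/M\le|z|\le M$. By (A.2),

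$$F_t(z)F_t(-z)=p(t)\big(1+O(e^{-4M})\big).$$

Since $|F_t|\le e^M$, it follows that $|F_t|\ge e^{-3M}$. The two factors have the same winding number along $|z|=M$, and their product has winding number zero. Hence $F_t$ has a holomorphic logarithm on the annulus,

$$\ell_t(z)=\alpha_0(t)+\sum_{k\ge1}\big(\alpha_k(t)z^k+\beta_k(t)(t/z)^k\big),\qquad|\operatorname{Re}\ell_t|\le3M.$$

Take the $k$-th Fourier coefficient of $2\operatorname{Re}\ell_t$ on each boundary circle. Since $|t|/M^2\le1/2$, we get

$$|\alpha_k|M^k\le6M+\tfrac12|\beta_k|M^k,\qquad|\beta_k|M^k\le6M+\tfrac12|\alpha_k|M^k.$$

Therefore

$$|\alpha_k(t)|,\ |\beta_k(t)|\le12M^{1-k}\qquad(k\ge1). \tag{A.3}$$

The formula

$$\alpha_1(t)=\frac1{2\pi i}\oint_{|z|=M}\frac{F_t'(z)}{F_t(z)}\frac{dz}z$$

also makes sense at $t=0$ if $0\in U$. It shows that $\alpha_1$ is holomorphic on $U$, where $|\alpha_1|\le12$.

Suppose now that $t=r^2\in U$ with $0<r\le M^{2/3}$. On $|z|=r$ we have $F_t(-z)=\overline{F_t(z)}$. By continuity, $\ell_t(-z)=\overline{\ell_t(z)}+2\pi im$ for a fixed integer $m$. So the even part of $\ell_t$ is $\log|F_t|+\pi im$, and its odd part is purely imaginary. In particular $\beta_1=-\bar\alpha_1$. Using (A.3) for the odd $k\ge3$, we obtain on the real circle $|\omega|=r$

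$$\hat f(\omega)=\pm|\hat f(\omega)|\exp\big(2i\operatorname{Im}(\alpha_1(r^2)z)+i\varrho(\omega)\big),\qquad|\varrho|\le\frac{48r^3}{M^2}. \tag{A.4}$$

Here $\varrho$ is real and the sign is constant on the circle.

**Comparison of different circles.** Put $T=M^{4/3}$ and

$$G=\{t\in[0,T]:p(t)\ge M^{-6}\}\subset U.$$

If $G$ is not empty, let $t_0=\min G$. We claim that

$$|\alpha_1(t)-\alpha_1(t_0)|\le Ct/M^2\qquad(t\in G). \tag{A.5}$$

Let $Z=\{\tau:|p(\tau)|\le e^{-M}\}$. Put $\rho_j=2^{j+3}T$ for $0\le j\le j_*$, where $j_*$ is the last index with $\sqrt{\rho_j}\le M/100$. Thus $\rho_{j_*}\asymp M^2$. By (A.1), on $|\tau|\le2e\rho_j$,

$$\log\Big|\frac{p(t_0+\tau)}{p(t_0)}\Big|\le2\sqrt{T+2e\rho_j}+6\log M\le6\sqrt{\rho_j}.$$

Apply Lemma A.1 with $\kappa_j=\exp(-M/(12\sqrt{\rho_j}))\le e^{-8}$. On $|\tau-t_0|\le\rho_j$, outside the exceptional discs, it gives

$$\log|p(\tau)|\ge-M/2-22\sqrt{\rho_j}>-M.$$

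By compactness, $Z\cap\{|\tau-t_0|\le\rho_j\}$ is covered by finitely many open discs whose radii sum to at most $5\kappa_j\rho_j$.

For $j\ge1$, keep only the discs that meet $\{\rho_{j-1}\le|\tau-t_0|\le\rho_j\}$. They are at distance at least $\rho_j/4$ from $G$.

For $j=0$, keep only the discs that meet $Z$. By (A.1), $|p|\le e^3$ within distance 2 of $[0,\infty)$, so $|p'|\le e^3$ within distance 1. Hence $\operatorname{dist}(G,Z)\ge2M^{-7}$. Since $\kappa_0=\exp(-cM^{1/3})$, the discs kept are at distance at least $M^{-7}$ from $G$.

Let $\Omega$ be the disc $\{|\tau-t_0|<\rho_{j_*}\}$ with the closures of all these discs removed. It contains $G$, its closure lies in $U$, and its boundary consists of finitely many circular arcs. Cauchy's formula gives, for $t\in G$,

$$|\alpha_1(t)-\alpha_1(t_0)|=\frac{t-t_0}{2\pi}\Big|\int_{\partial\Omega}\frac{\alpha_1(\tau)\,d\tau}{(\tau-t)(\tau-t_0)}\Big|\le Ct\Big(\frac1{\rho_{j_*}}+M^{14}\kappa_0\rho_0+\sum_{j=1}^{j_*}\frac{\kappa_j}{\rho_j}\Big).$$

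The first two terms in the bracket are $O(M^{-2})$. So is the sum, because $\kappa_j\le C\rho_j^2/M^4$. This proves (A.5).

**Conclusion.** Choose $b\in\mathbb R^2$ such that $b\cdot\omega=-2\operatorname{Im}(\alpha_1(t_0)z)$ for real $\omega$. If $G$ is empty, take $b=0$. By (A.2), (A.4) and (A.5), on each circle $|\omega|=r>0$ with $r^2\in G$,

$$\big|e^{ib\cdot\omega}\hat f(\omega)\mp\sqrt{p(r^2)}\big|\le C|\hat f(\omega)|\frac{r^3}{M^2}+e^{-2M}.$$

On every other circle we compare $e^{ib\cdot\omega}\hat f$ with the constant 0. The circles with $r^2\in[0,T]\setminus G$ carry a total energy of at most $\pi TM^{-6}$.

The angular mean is the best constant approximation on each circle. Plancherel's theorem therefore gives

$$\Delta(f)^2\le C\int|\hat f(\omega)|^2\min\Big(1,\frac{|\omega|^3}{M^2}\Big)^2d\omega+CM^{-4}.$$

Finally, $\min(1,|\omega|^3/M^2)\le|\omega|^{\min(s,3)}M^{-\gamma}$ and $\gamma\le2$. The theorem follows from A1. $\square$

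### Proof of Theorem 3.2

**Construction.** Fix a smooth probability density on $[-1/100,1/100]$ with mean zero and nonzero third moment. Let $q(t)$ be the integral of $e^{-itx}$ against this density. Define the entire functions

$$y(t)=1-q(t)q(-t),\qquad q_0=q,\qquad q_1=(1+y/2)\,q.$$

On the real line we have $0\le y\le1$ and

$$|q_0|^2=1-y,\qquad|q_1|^2=1-\tfrac34y^2-\tfrac14y^3.$$

For $j=0,1$, it follows that $|q_j|\le1$ on $\mathbb R$, and that $|q_j|$ is bounded away from 1 outside any neighbourhood of 0. The derivatives $q_j'$ are bounded on $\mathbb R$.

Choose $t_*>0$ so small that $y\le1/2$ on $[-t_*,t_*]$ and that, on a complex neighbourhood of $\{|t|\le2t_*\}$,

$$\log q_j=h_j+i\varphi.$$

Here $h_j$ is even, $\varphi$ is odd and the same for both $j$, and all are holomorphic and real on the real axis. Moreover,

$$h_0=O(t^2),\qquad h_1=O(t^4),\qquad\varphi=\kappa t^3+O(t^5)\ \text{ with }\kappa\ne0.$$

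Put

$$t_l(\omega)=\frac{e_{\pi l/n}\cdot\omega}n\quad(0\le l<n),\qquad Q_j=\prod_{l=0}^{n-1}q_j(t_l).$$

Then $Q_j(\omega)=\int e^{-i\omega\cdot x}d\nu_j(x)$, where $\nu_0$ is a probability measure and $\nu_1$ is a finite real measure. Both are supported in $\{|x|\le0.03\}$. For real $|\omega|\le t_*n$,

$$Q_j=e^{H_j+i\Phi},\qquad H_j=\sum_lh_j(t_l)\le0,\qquad\Phi=\sum_l\varphi(t_l).$$

Let $G_0\ge0$ be smooth and radial, equal to 1 for $|x|\le0.6$ and to 0 for $|x|\ge0.7$. Let $\chi\not\equiv0$ be smooth, real and supported in $[1/4,1/2]$. Put

$$K=c_1n^{2/3},\qquad G_1(x)=K^{-s}\chi(|x|)\cos(K|x|),$$

where $c_1$ is a small constant chosen in the proof of (iii).

Let $\mathcal A=\{K/2\le|\omega|\le2K\}$. For $\omega\notin\mathcal A$, the phases $\pm K|x|-\omega\cdot x$ have gradients of size at least $(K+|\omega|)/3$. Integration by parts gives, for every $m$,

$$|\hat G_1(\omega)|\le C_m(K+|\omega|)^{-m}\qquad(\omega\notin\mathcal A). \tag{A.6}$$

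We also have $\|G_1\|\asymp K^{-s}$ and $|\hat G_1|\le C$. Hence the Sobolev norm of order $s$ of $G_1$ is bounded, and

$$\|\hat G_1\|_{L^2(\mathcal A)}\ge cK^{-s},\qquad|\hat G_0|+|\hat G_1|\le Cn^2(1+|\omega|)^{-3}.$$

Define

$$f=f^{[n]}=c_2(G_0*\nu_0+G_1*\nu_1),\qquad\text{so that}\qquad\hat f=c_2(Q_0\hat G_0+Q_1\hat G_1).$$

This function is smooth and supported in $\{|x|\le3/4\}$. Since $|Q_j|\le1$, a small constant $c_2>0$ ensures that $2f\in\mathcal H_s$.

**Positivity.** The function $G_0*\nu_0$ is nonnegative, and it equals 1 on the support of $G_1*\nu_1$. It suffices to show that $\|G_1*\nu_1\|_\infty\to0$.

For complex $|\xi|\le5$ we have $\log Q_1(K\xi)=O(K^3/n^2)=O(1)$. By Cauchy's estimates, each derivative of $\xi\mapsto Q_1(K\xi)$ is bounded on the real disc $|\xi|\le3$, uniformly in $n$. Let $\zeta$ be a smooth cut-off supported in this disc and equal to 1 on $|\xi|\le2$. The multiplier $Q_1\zeta(\cdot/K)$ then acts by convolution with a kernel of bounded $L^1$ norm. The remaining frequencies are controlled by (A.6). Thus $\|G_1*\nu_1\|_\infty\le CK^{-s}$, as required.

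**Proof of (i).** We have

$$|\hat f|=c_2\prod_l|q(t_l)|\cdot\Big|\hat G_0+\hat G_1\prod_l\big(1+y(t_l)/2\big)\Big|.$$

The rotation of angle $\pi/n$ permutes the $t_l$ up to sign. Since $|q|$ and $y$ are even and the $\hat G_j$ are radial, it preserves $|\hat f|$.

**Proof of (ii).** For real $t$ put

$$\psi=\operatorname{Im}(q'\bar q)\,(1+y+\dots+y^{n-1}),\qquad\Psi=\sum_l\psi(t_l)\,\partial_\vartheta t_l.$$

The function $\psi$ is real, even and bounded by $Cn$. It is the transform of a measure supported in $[-n/50,n/50]$. Each $\partial_\vartheta t_l$ is a real linear form in $\omega$, bounded by $|\omega|/n$. So $\Psi$ is real and odd, and $i\Psi$ is the transform of a real distribution supported in $\{|x|\le1/50\}$.

Suppose first that $|\omega|\le t_*n$. On $[-t_*,t_*]$ we have $\varphi'=\operatorname{Im}(q'\bar q)/(1-y)$, and so $\psi=(1-y^n)\varphi'$. Therefore

$$|\partial_\vartheta\Phi-\Psi|\le Cn2^{-n}.$$

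For $m<n$ the sum $\sum_l\cos^{2m}(\vartheta-\pi l/n)$ does not depend on $\vartheta$. Hence only the Taylor terms of $h_j$ of degree $2m\ge2n$ contribute to $\partial_\vartheta H_j$. Their coefficients are at most $C(2t_*)^{-2m}$, which gives

$$|\partial_\vartheta H_j|\le Cn\sum_{m\ge n}m4^{-m}\le Cn^24^{-n}.$$

Suppose next that $|\omega|>t_*n$. At least $n/2$ indices $l$ satisfy $|t_l|\ge t_*/2$. It follows that $|Q_j|\le e^{-cn}$ and $|\partial_\vartheta Q_j|\le C|\omega|e^{-cn}$, while $|\Psi|\le Cn|\omega|$.

In both cases,

$$|\partial_\vartheta Q_j-i\Psi Q_j|\le C(1+|\omega|)e^{-cn}.$$

Multiplying by $\hat G_j$ and decreasing $c$ gives (3.2). Along a circle, the function $\hat f\exp(-i\int_0^\vartheta\Psi)$ has the same modulus as $\hat f$, and (3.2) bounds its derivative. This gives (3.3).

**Proof of (iii).** A real radial function has a real transform, so

$$\Delta(f)\ge\inf_b\|\operatorname{Im}(e^{ib\cdot\omega}\hat f)\|.$$

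For $|\omega|\le2K$,

$$\operatorname{Im}(e^{ib\cdot\omega}\hat f)=c_2\big(e^{H_0}\hat G_0+e^{H_1}\hat G_1\big)\sin(b\cdot\omega+\Phi).$$

Let $0<r\le2K$ and $\lambda=r^3/n^2\le8c_1^3$. We claim that, if $c_1$ is small enough,

$$\big\|\sin(\beta\cdot e_\vartheta+\Phi(re_\vartheta))\big\|_{L^2(d\vartheta)}\ge c\lambda\qquad\text{for all }\beta\in\mathbb R^2. \tag{A.7}$$

To see this, write

$$\Phi(re_\vartheta)=\frac{\kappa\lambda}n\sum_l\cos^3(\vartheta-\pi l/n)+O(\lambda r^2/n^2).$$

Thus $|\Phi|\le C_0\lambda$. Since $|\sum_le^{-3\pi il/n}|=1/\sin(3\pi/2n)\ge2n/(3\pi)$, the third Fourier coefficient of $\Phi(re_\vartheta)$ has modulus at least $c\lambda$.

We also have $\|\sin(\beta\cdot e_\vartheta)\|_{L^2(d\vartheta)}\ge c\min(1,|\beta|)$. So there is a constant $C_1$, independent of $c_1$, such that (A.7) holds when $\min(1,|\beta|)\ge C_1\lambda$. Choose $c_1$ with $8c_1^3(C_0+C_1)\le1$. In the remaining case $|\beta|<C_1\lambda$, the argument $v$ of the sine lies in $[-1,1]$, where $|\sin v|\ge|v|/2$. Its third Fourier coefficient is that of $\Phi$. This proves (A.7).

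On $\mathcal A$ we have $\lambda\ge c$ and $H_1=O(K^4/n^3)=o(1)$, while $\hat G_0$ is smaller than any power of $1/K$. As $\hat G_1$ is radial, integrating (A.7) over $\mathcal A$ gives

$$\Delta(f)\ge cK^{-s}\ge cn^{-2s/3}.$$

On $\{1/2\le|\omega|\le1\}$ we have $\hat G_0\ge c$, $H_0=o(1)$ and $\hat G_1=o(1)$. Integrating (A.7) over this set gives $\Delta(f)\ge cn^{-2}$. Together the two bounds prove (iii).

**Proof of (iv).** By (A.6), $\int f=c_2\int G_0+o(1)\ge c$. Near the origin, $\hat f$ is the product of $e^{i\Phi}$ and a smooth real even function. Hence

$$\operatorname{Im}\hat f(\omega)=\kappa\hat f(0)\sum_lt_l^3+O(|\omega|^5).$$

Comparing Taylor coefficients gives $\int xf=0$ and $\int(\omega\cdot x)^3f=6\kappa(\int f)\sum_lt_l^3$. Taking the Laplacian in $\omega$, we find

$$\int|x|^2xf(x)\,dx=\frac{6\kappa}{n^3}\Big(\int f\Big)\sum_le_{\pi l/n}.$$

The last sum has norm $1/\sin(\pi/2n)\ge2n/\pi$. $\square$

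### Proof of Theorem 4.1

**Lower bound for the modulus data.** Choose $n\asymp N$ such that $f=f^{[n]}\in\mathcal H_s(\eta)$. Let $a=1$ and $b=0$, and let $\mathbb P_\theta$ be the law of the modulus data.

Keep one frequency from each pair $\pm\omega$ in $\Lambda$. The variables $\hat W_j(\omega)$ are then independent. They are circular complex Gaussian for $\omega\ne0$, and real Gaussian for $\omega=0$. So $\mathbb P_\theta$ is unchanged if we replace the mean $\hat f(A_\theta\omega)$ of each $\hat Y_2(\omega)$ by its modulus.

After this replacement, the total variation distance between the Gaussian sequences is at most $C/\epsilon$ times the $\ell^2$ distance between their means. Taking moduli cannot increase it. By (3.3),

$$\operatorname{TV}(\mathbb P_\theta,\mathbb P_0)\le C|\theta|e^{-cn}/\epsilon.$$

We now use Fubini's theorem as in Pratt [12]. Every confidence set satisfies

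$$\mathbb E_0|\hat S|=\int_{-\pi}^\pi\mathbb P_0(\theta\in\hat S)\,d\theta\ge\int_{-\pi}^\pi\big(0.9-C|\theta|e^{-cn}/\epsilon\big)_+d\theta. \tag{A.8}$$

The right-hand side is at least $c\min(1,\epsilon e^{cn})$.

**Preliminaries for the upper bounds.** Let $f\in\mathcal H_s(\eta)$. In the rest of this proof,

$$K=(2/\eta)^{1/s},\qquad I(\rho)=\int_{|\omega|\le\rho}P.$$

Note that $K\le CN$. By A1, $\int_{|\omega|>K}P\le\eta^2/4$, and therefore

$$I(K)\ge\tfrac34\|f\|^2\ge\tfrac34\eta^2.$$

Since $I$ is nondecreasing, for all $\lambda>0$ we have

$$|\lambda^2I(\lambda\rho)-I(\rho)|\ge|\lambda-1|\,I(\rho),\qquad\big|\lambda\sqrt{I(\lambda\rho)}-\sqrt{I(\rho)}\big|\ge|\lambda-1|\sqrt{I(\rho)}. \tag{A.9}$$

We shall also use that, for every integer $k\neq0$,

$$|\{t\in\mathbb T:|e^{ikt}-1|\le x\}|\le\pi x. \tag{A.10}$$

Recall that $\hat f_2(\omega)=a^2e^{-i\omega\cdot b}\hat f(aA_\theta\omega)$. For a candidate $(a',b',\theta')$ satisfying A2, we write $\lambda=a/a'$ and $t=\theta-\theta'$.

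**Upper bound for the modulus data.** By Theorem 3.1, there is an integer $R$, depending only on $\eta$ and $s$, such that $K\le R\le CN$ and

$$|P_k(r)|>e^{-R}\quad\text{for some }1\le k\le R\text{ and }r\le R. \tag{A.11}$$

By A3, the autocorrelation of $f_j$ is supported in a fixed disc interior to $\mathcal D$. Expand it in Fourier series on $\mathcal D$, and multiply by a smooth even cut-off that equals 1 on this disc and is supported in $\mathcal D$. This yields a fixed real Schwartz function $w$ such that

$$|\hat f_j(\omega)|^2=\sum_{\xi\in\Lambda}|\hat f_j(\xi)|^2w(\omega-\xi).$$

Define $\tilde P_j(\omega)=\sum_{\xi\in\Lambda}|\hat Y_j(\xi)|^2w(\omega-\xi)$. Each $|\hat Y_j(\xi)|^2$ has mean absolute error at most $C\epsilon$, so

$$\mathbb E\sup_{|\omega|\le R/a_{\min}}\big|\tilde P_j-|\hat f_j|^2\big|\le CR^2\epsilon.$$

Let $\hat S$ be the set of $\theta'$ such that, for some $a'\in[a_{\min},a_{\max}]$,

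$$\sup_{|\omega|\le R}\big|a'^{-4}\tilde P_2(A_{-\theta'}\omega/a')-\tilde P_1(\omega)\big|\le\tau.$$

Uniformly in $(a',\theta')$, the left-hand side differs from its noiseless value by at most a random variable $X$ with $\mathbb EX\le C_*R^2\epsilon$. Take $\tau=10C_*R^2\epsilon$. The noiseless value is zero at the true parameters, so Markov's inequality shows that $\hat S$ is a confidence set.

Put $\delta=\tau+X$. Each $\theta'\in\hat S$ comes with a $\lambda$ such that

$$|\lambda^4P(\lambda A_t\omega)-P(\omega)|\le\delta\qquad(|\omega|\le R).$$

Integrating over the disc and using (A.9) gives $|\lambda-1|\le CR^2\eta^{-2}\delta$. Since $P$ and $\nabla P$ are bounded by absolute constants, it follows that

$$|P(A_t\omega)-P(\omega)|\le CR^3\eta^{-2}\delta\qquad(|\omega|\le R).$$

Taking the harmonic in (A.11), we get $|e^{ikt}-1|\le CR^3\eta^{-2}e^R\delta$. By (A.10),

$$\mathbb E|\hat S|\le CR^5\eta^{-2}e^R\epsilon\le\epsilon e^{CN}.$$

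**Upper bound for the complete data.** Let $B=\{|\omega|\le K\}$ and $\|F\|_*^2=\int_B(|F|^2+|\nabla F|^2)$. Let $\hat S$ be the set of $\theta'$ such that, for some $a',b'$ satisfying A2,

$$\big\|a'^{-2}e^{ib'\cdot A_{-\theta'}\omega/a'}\,\hat Y_2(A_{-\theta'}\omega/a')-\hat Y_1(\omega)\big\|_*\le\tau.$$

The variables $\hat W_j(\omega)$ and $\nabla\hat W_j(\omega)$ have bounded variances. So the noise changes the left-hand side, uniformly in the candidate, by at most a variable $X$ with $\mathbb EX\le C_*K\epsilon$. With $\tau=10C_*K\epsilon$, the set $\hat S$ is a confidence set.

Put $\delta=\tau+X$. Each $\theta'\in\hat S$ comes with a $\lambda$ and a vector $\beta$, $|\beta|\le C$, such that

$$\|\lambda^2e^{-i\beta\cdot\omega}\hat f(\lambda A_t\omega)-\hat f\|_*\le\delta.$$

We remove the scaling first. Comparing norms in $L^2(B)$ and using (A.9) gives $|\lambda-1|\le2\delta/\|f\|$. Every partial derivative of $\hat f$ has $L^2$ norm at most $\|f\|$. Hence replacing $\lambda$ by 1 costs at most $CK\|f\||\lambda-1|\le CK\delta$.

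To remove the translation, consider the vector

$$m(F)=\operatorname{Re}\int_Bi\bar F\,\nabla F\Big/\int_B|F|^2.$$

It satisfies $m(e^{-i\beta\cdot\omega}F)=m(F)+\beta$ and $m(F\circ A_t)=A_{-t}m(F)$, and $|m(\hat f)|\le2$. Let $g=e^{im(\hat f)\cdot\omega}\hat f$, so that $m(g)=0$. For some bounded $\beta'$ we now have

$$\|e^{-i\beta'\cdot\omega}\,g\circ A_t-g\|_*\le CK\delta.$$

Both functions on the left have squared $L^2(B)$ norm $I(K)$, and $\|\cdot\|_*$ norm at most $C\|f\|$. Their vectors $m$ are $\beta'$ and 0. Consequently $|\beta'|\le CK\delta/\|f\|$, and

$$\|g\circ A_t-g\|_{L^2(B)}\le x,\qquad\text{where }x=CK^2\delta.$$

Let $\pi_k$ be the squared $L^2(B)$ norm of the $k$-th angular component of $g$, and let $\Pi=\sum_{k\ne0}\pi_k$. By the definitions of $\Delta$ and $K$, we have $\Pi\ge\eta^2/4$. The last display reads

$$\sum_{k\neq0}\pi_k|e^{ikt}-1|^2\le x^2.$$

Thus, for each $\theta'\in\hat S$, the indices $k\ne0$ with $|e^{ikt}-1|^2\le2x^2/\Pi$ carry weight at least $\Pi/2$. Integrating over $\hat S$ and using (A.10) gives $|\hat S|\le Cx/\eta$. Therefore $\mathbb E|\hat S|\le CK^3\epsilon/\eta$, which is (4.2). $\square$

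### Proof of Theorem 4.2

**Choice of the template.** Take $n\asymp N$ with $\Delta(f^{[n]})\ge2\eta$. Let $g\ge0$ be smooth, even and supported in $\{|x|\le1/2\}$, with $\int(x_1^2-x_2^2)g\ne0$. Put $f=f^{[n]}+ug$. By (3.2), for $u>0$ small enough we have $f\in\mathcal H_s(\eta)$ and

$$\|\partial_\vartheta\hat f-i\Psi\hat f\|\le Ce^{-cn}. \tag{A.12}$$

Since $\int xf=0$, the quadratic term of $P$ at the origin is a nonzero multiple of the form $\int(\omega\cdot x)^2f(x)\,dx$. For $f^{[n]}$ this form is radial, by Theorem 3.2(i). For $g$ it is not. Hence $P_2\not\equiv0$.

**Lower bound on the variance.** For $x\in\mathcal D$ put

$$k_j(x)=\frac1\pi\int\operatorname{Re}\big(\overline{\hat f(\omega)}\,e^{-i\omega\cdot x}\big)\,d\mu_j(\omega).$$

Every real $h\in L^2(\mathcal D)$ satisfies $\int k_jh=2\int\operatorname{Re}(\overline{\hat f}\,\hat h)\,d\mu_j$. Expanding the squares in (4.3) gives, under $\theta=0$,

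$$\epsilon^{-1}\hat\theta_\epsilon=\sum_j\int_{\mathcal D}k_j\,dW_j+o_{\mathbb P}(1).$$

The limit law is $\mathcal N(0,V)$ with $V=\sum_j\|k_j\|_{L^2(\mathcal D)}^2$.

As $\|f\circ A_\epsilon-f\|=O(\epsilon)$, the laws of the data under $\theta=\epsilon$ and $\theta=0$ are contiguous. So (4.3) also holds under $\theta=\epsilon$. Moreover $P\circ A_\epsilon=P-\epsilon\,\partial_\vartheta P+O(\epsilon^2)$ uniformly. The limit law of $\epsilon^{-1}(\hat\theta_\epsilon-\epsilon)$ under $\theta=\epsilon$ therefore has mean $-\int\partial_\vartheta P\,d\mu_2-1$. Regularity forces

$$\int k_2\,\partial_\vartheta f=\int\partial_\vartheta P\,d\mu_2=-1.$$

Define $h$ by $\hat h=i\Psi\hat f$. This function is real and supported in the unit disc. It is a continuous analogue of the tangent directions to the magnitude torus studied in [3]. Since $\Psi$ is real, $\operatorname{Re}(\overline{\hat f}\,\hat h)=0$, and so $\int k_2h=0$. By the Cauchy–Schwarz inequality and (A.12),

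$$1=\Big|\int k_2(\partial_\vartheta f-h)\Big|\le C\sqrt V\,e^{-cn}.$$

This gives $V\ge e^{cN}$ for $\eta\le\eta_0$. $\square$
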